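\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{\bf First returns at all times\\ on sparse random graphs of large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long the first return probabilities on an \ER graph of mean degree $c$ follow the Catalan law of the $c$-regular tree, and what replaces that law. Taking the number of vertices to infinity first, we prove a large $c$ formula that is uniform over all times. The averaged first return probability is asymptotically the regular tree probability plus a multiple of the first return probability on the dual subcritical graph. For all sufficiently large $c$, the \ER and regular distributions cross exactly once, after $4c/\log(c/8)+O(1)$ steps, and the Catalan law fails a bounded number of steps later. From then on, the returns are dominated by finite trees dangling from the starting vertex. Chains alone account for these returns, and give an explicit formula, precisely as long as the time is $o(c^{5/2})$.
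\end{abstract}

\section{Introduction}

A random walker on a sparse graph of large mean degree sees an environment that is almost a regular tree. A walker that comes home late, however, is an atypical one, and it may owe its return to an atypical piece of the graph. The distribution of first return times records the competition between these two effects.

On the $c$-regular tree, the first return occurs after $2n$ steps with probability
\begin{equation}\label{reg}
r_n=\frac{C_{n-1}(c-1)^{n-1}}{c^{2n-1}},\qquad C_n=\frac1{n+1}\binom{2n}{n},
\end{equation}
see \cite{MK,TBK}. We use this expression for noninteger $c$ too. Let $f_n=f_n(c)$ be the corresponding averaged probability on an \ER graph of mean degree $c$, for a non-isolated starting vertex and with the number of vertices sent to infinity. Evnin and Horinouchi \cite{EH} computed a $1/c$ expansion of $f_n$ by field theory methods and found it to be very close to (\ref{reg}). Earlier, Masuda and Konno \cite{MK} had given an approximation that neglects the memory of revisited subtrees. They reported a slower decay than on regular trees and left the asymptotic behavior open. For the adjacency matrix, rigorous $1/c$ expansions of walk counts of fixed length are given in \cite{EM,HP}.

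A separate literature deals with very long times at fixed $c$. Bray and Rodgers \cite{BR} argued that rare chains produce a stretched exponential relaxation with exponent $1/3$, and the corresponding spectral tail was proved for $c<1$ in \cite{KKM}. For supercritical Galton--Watson trees, the work of Piau \cite{Piau} and Vir\'ag \cite{Virag} was recently completed by Heydenreich, M\"uller and Terveer \cite{HMT}. In the Poisson case, conditioned on survival, the averaged probability of being at the origin after $2n$ steps lies between $\exp(-Kn^{1/3})$ and $\exp(-\gamma n^{1/3})$, with constants depending on $c$. Neither the expansions nor these bounds say when one behavior gives way to the other, or what lies in between.

Our aim is to find a single formula that covers all times. We shall prove that, as $c\to\infty$ and uniformly in $n\ge1$,
\begin{equation}\label{main}
f_n(c)=r_n\left[1-\frac{3(n-1)}{(n+1)c^2}+O\Big(\frac1{c^2\log c}\Big)\right]
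+\frac{c_*}{c}\,f_n(c_*)\left[1+O\Big(\frac{\log c}{c}\Big)\right],
\end{equation}
where $c_*<1$ is the dual mean degree, $c_*e^{-c_*}=ce^{-c}$. The errors are relative errors in the probability itself, however large $n$ is. At fixed $n$, the $1/c^2$ term agrees with the expansion of the second order result of \cite{EH}.

Formula (\ref{main}) shows that, for large $c$, degree fluctuations make a first return \emph{less} likely than on the regular tree up to $n=2c/\log(c/8)+O(1)$, and \emph{more} likely ever after. The $1/c$ expansion gives no warning of its failure, since its correction to $r_n$ is still only about $3/c^2$ when the second term takes over. We shall also evaluate the second term explicitly for $n=o(c^{5/2})$, and show that this range is sharp.

We proceed as follows. Section~\ref{sgen} introduces the generating functions. Section~\ref{spert} treats walks that avoid vertices of low degree, and section~\ref{sfin} treats finite branches. The main work is to show that traps inside an infinite branch are negligible at all times. Section~\ref{strap} reduces this to an average over a single trap, which is estimated in section~\ref{sest}. The results are stated and assembled in section~\ref{sres}, and section~\ref{sout} lists what remains open.

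\section{The generating function on a tree}\label{sgen}

Let $\T$ be a Galton--Watson tree with Poisson$(c)$ offspring and top vertex $v_0$. Attach an extra vertex $o$, never counted in sizes, as the parent of $v_0$. An \emph{excursion} is a simple random walk from $v_0$ up to its first visit to $o$. Let $q_\T(n)$ be the probability that it takes $2n-1$ steps. By the local convergence of \ER graphs to Poisson trees \cite{vdH}, the branch entered at the first step of the walk is distributed as $\T$. Also, $\T$ is finite with probability $c_*/c$, and conditionally on this it is a Poisson$(c_*)$ tree \cite{vdH}. Thus
\begin{equation}
f_n=\E\, q_\T(n),\qquad b_n\equiv\E\big[q_\T(n);\,|\T|<\infty\big]=\frac{c_*}{c}f_n(c_*).
\end{equation}

We allow the walk to be killed on a prescribed set of vertices. Let $V_v(x)$ be the series whose $x^n$ coefficient is the probability that a walk from $v$ survives and first hits the parent of $v$ at step $2n-1$. Then $V_v=0$ at killing vertices. Elsewhere, a decomposition at the visits to $v$ gives the standard recursion (compare \cite{MK,MS})
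\begin{equation}\label{rec}
V_v=\frac{x}{1+\sum_{u}(1-V_u)},
\end{equation}
where $u$ runs over the children of $v$. This holds for formal series. It also holds at any $x>0$, if we assign the value $+\infty$ when the denominator is not positive. On an infinite tree, $V_v(x)$ is the increasing limit of the values obtained by killing at larger and larger depths, so upper bounds can be proved by induction.

By reversibility and the spectral theorem, the $x^n$ coefficient of $V_v$ is
\begin{equation}\label{spec}
\int\lambda^{n-1}\,\nu(d\lambda)
\end{equation}
for a positive measure $\nu$ on $[0,1]$ of mass at most 1. If $V_v(x)<\infty$, then $\nu$ is supported in $[0,1/x]$, and the terms of the series $V_v(x)$ are nonincreasing. To use this, fix $x\ge1$ and define, for a series $F$ with coefficients $F_n$,
\begin{equation}\label{norm}
\|F\|=\sum_n|F_n|x^n+\sup_n n|F_n|x^n .
\end{equation}
Then $\|FG\|\le\|F\|\,\|G\|$ and $\|V_v\|\le2V_v(x)$, while $|F_n|\le\|F\|x^{-n}/n$. The factor $1/n$ in the last bound is what will let us control prefactors at arbitrarily long times.

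Throughout, $c$ is large and $D=\lceil\eps c\rceil$, where $\eps\le1/100$ is an absolute constant to be fixed in section~\ref{sest}. The positive constants $K,\gamma$ may change from line to line. They and the implied constants may depend on $\eps$, but never on $n$ or $c$.

\section{The $1/c$ expansion at growing times}\label{spert}

Kill the walk at all vertices with fewer than $D$ children, and let $f^0_n$ be the part of $f_n$ that survives. Induction in (\ref{rec}) gives $V_v(D/4)\le1/2$. Hence, on every tree,
\begin{equation}\label{crude}
\text{the surviving part of }q_\T(n)\text{ is at most }(4/D)^n.
\end{equation}

\begin{lemma}\label{lpert}
Uniformly for $n\le n_0\equiv\lceil3c/\log c\rceil$,
\[
f^0_n=r_n\left[1-\frac{3(n-1)}{(n+1)c^2}+O\Big(\frac n{c^3}\Big)\right].
\]
\end{lemma}

\begin{proof}
The series $m=\E V_{v_0}$ has a nonzero linear term, so we can use it as the formal variable. Put $\rho_j=\E V_{v_0}^j/m^j$. (Setting all $\rho_j=1$ and applying Lagrange inversion is the method of \cite{MK}. We keep the $\rho_j$.) Let $d=1+\mathrm{Poisson}(c)$, and let $\E'$ be the expectation restricted to $d>D$. Define
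\begin{align*}
\Phi_j(m,\rho)&=\E'\Big[\Big(\frac cd\Big)^j\sum_{J=0}^{n_0}\binom{j+J-1}{J}m^JM_J\Big],\\
M_J&=d^{-J}\sum_{\Pi}(d-1)(d-2)\cdots(d-|\Pi|)\prod_{I\in\Pi}\rho_{|I|},
\end{align*}
where $\Pi$ runs over the partitions of a set of $J$ elements. Expanding the $j$th power of (\ref{rec}) shows that $(c/x)^j\E V_{v_0}^j=\Phi_j$ modulo $m^{n_0+1}$. To this order, therefore,
\begin{equation}\label{sys}
cm/x=\Phi_1,\qquad \rho_j=\Phi_j/\Phi_1^j\quad(j\le n_0).
\end{equation}
Iterate the second equation $n_0$ times, starting from $\rho_j=1$. Each iteration gains two orders in $m$, since $\rho$ only enters the terms with $J\ge2$. If $\phi(m)$ denotes $\Phi_1$ evaluated at the last iterate, Lagrange inversion gives
\begin{equation}\label{lagr}
f_n^0=\frac{1}{nc^n}[m^{n-1}]\,\phi(m)^n\qquad(n\le n_0).
\end{equation}

We now treat $m$ as a complex number with $|m|\le3/5$. Suppose $|\rho_j|\le R^{j-1}$, where $R=(6/\eps)^2$. There are at most $\binom JiJ^i$ partitions with $J-|\Pi|=i$, and $J\le n_0=o(c)$. The partitions with $J-|\Pi|\ge l$ thus contribute to $|M_J|$ at most
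\[
(J^2R/d)^l(1+JR/d)^J\le (J^2R/d)^l(10/9)^J .
\]
Taking $l=0$ gives $|\Phi_j|\le(3/\eps)^j$. For $j\le3$, we compare with the case $\rho=1$, in which $M_J=(1-1/d)^J$. The partitions with $J-|\Pi|=1$ contain one pair, those with $J-|\Pi|=2$ involve only $\rho_2$ and $\rho_3$, and the others are covered by $l=3$. With $\zeta=m/(1-m)$, this gives
\begin{equation}\label{Phi}
(1-m)^j\Phi_j=\E'\Big(\frac c{d+\zeta}\Big)^j+\binom{j+1}2\frac{\zeta^2(\rho_2-1)}{c}
+O\Big(\frac{|\rho_2-1|+|\rho_3-1|}{c^2}+\frac1{c^3}\Big).
\end{equation}
Since $\E[1/(d(d+1)\cdots(d+i-1))]=c^{-i}$ up to an exponentially small error for fixed $i$, the first term on the right is $1+O(1/c)$. More precisely,
\[
\E'\frac c{d+\zeta}=1-\frac\zeta c+\frac{\zeta^2-\zeta}{c^2}+O(c^{-3}),\qquad
\E'\Big(\frac c{d+\zeta}\Big)^2=1+\frac{1-2\zeta}c+O(c^{-2}).
\]
In particular $|\Phi_1|\ge1/2$, so the next iterate satisfies $|\rho_j|\le(6/\eps)^j\le R^{j-1}$ for $j\ge2$. All iterates thus obey the assumed bound and are analytic in $|m|<3/5$. By (\ref{Phi}) they have $\rho_2,\rho_3=1+O(1/c)$, and using (\ref{Phi}) again, the last one has $\rho_2=1+1/c+O(c^{-2})$. Consequently
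\[
\phi(m)=\frac1{1-z}\Big[1+\frac{\zeta^2-\zeta}{c^2}+O(c^{-3})\Big],\qquad z\equiv(1-1/c)\,m .
\]

Evaluate (\ref{lagr}) by Cauchy's formula on the circle $|z|=1/2$. There,
\[
\phi^n=(1-z)^{-n}\Big[1+\frac n{c^2}\Big(\frac{z^2}{(1-z)^2}-\frac z{1-z}\Big)+O\Big(\frac n{c^3}\Big)\Big].
\]
The first term gives $r_n$. The last gives $O(r_nn/c^3)$, because the mean of $|1-z|^{-n}$ on the circle is $O(2^n/\sqrt n)$. The middle term gives $r_n/c^2$ times
\[
n\left[\binom{2n-2}{n-3}-\binom{2n-2}{n-2}\right]\Big/\binom{2n-2}{n-1}=-\frac{3(n-1)}{n+1}.\qedhere
\]
\end{proof}

\section{Finite branches}\label{sfin}

It is convenient to label the values $x>1$ by a length $L>1$:
\[
\vt=\frac\pi{2L},\qquad t=\tan\vt,\qquad \Lambda(L)=\cos^2\vt,\qquad x=1/\Lambda(L).
\]
Write $V_v=1+ty_v$ and $y_v=\tan\psi_v$. In terms of this Pr\"ufer phase, (\ref{rec}) reads
\begin{equation}\label{phase}
\psi_v=\vt+\arctan\sum_uy_u,
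\end{equation}
and the values stay finite as long as the phases stay below $\pi/2$. The tangent is superadditive on $[0,\pi/2)$. By induction, the top vertices of a finite forest with $k$ vertices satisfy
\begin{equation}\label{FK}
\sum y\ge kt,\qquad\text{and}\qquad \sum y\le\tan k\vt\quad\text{if }k<L .
\end{equation}

For a finite tree $B$ with $k$ vertices, we write $V_B,y_B$ for the values at its top vertex. Define its \emph{effective length} $\ell_B$ by requiring that $\Lambda(\ell_B)$ be the largest point in the support of $\nu$ in (\ref{spec}). Then $V_B$ is finite exactly when $L>\ell_B$. The phase grows by at least $\vt$ per generation, so it is the top phase that reaches $\pi/2$ at $L=\ell_B$. It also follows that $\ell_B$ lies between the number of generations of $B$ and $k$.

\begin{lemma}\label{lfin}
For $L>\ell_B$ and $n\ge1$,
\begin{gather}
y_B\le\frac{tk}{1-\ell_B^2/L^2},\label{pole}\\
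\frac{\Lambda(\ell_B)^n}{2k^3}\le q_B(n)\le k\max_{0\le\lambda\le\Lambda(\ell_B)}\lambda^{n-1}(1-\lambda)^2.\label{qB}
\end{gather}
\end{lemma}

\begin{proof}
We have $V_B(1)=1$. The mean return time to $o$ is $2k$, so $V_B'(1)=\int(1-\lambda)^{-2}\nu(d\lambda)=k$. This gives the upper bound in (\ref{qB}). Next,
\[
V_B(x)-1=t^2\int\frac{1-\lambda}{1-x\lambda}\,\frac{\nu(d\lambda)}{(1-\lambda)^2}.
\]
The first fraction increases with $\lambda$. At $\lambda=\Lambda(\ell_B)$ it equals $[1-t^2\cot^2(\pi/2\ell_B)]^{-1}$, and $t\cot(\pi/2\ell_B)\le\ell_B/L$ by convexity. This proves (\ref{pole}).

Let $g>0$ be the Perron eigenfunction of the walk on $B$, with $g(o)=0$, and let $d_w$ denote the degrees. Sum the eigenvalue equation over a vertex $u$ and its descendants. This shows that the increment of $g$ from the parent of $u$ to $u$ is $1-\sqrt{\Lambda(\ell_B)}$ times the sum of $d_wg(w)$ over these vertices. The increment is thus largest at $u=v_0$, and $g\le kg(v_0)$. The mass of $\nu$ at $\Lambda(\ell_B)$ is then at least $g(v_0)^2/\sum_wd_wg(w)^2\ge1/(2k^3)$.
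\end{proof}

Each rooted shape $B$ has $\Pp(\T=B)=c^{k-1}e^{-kc}/|\mathrm{Aut}\,B|$, and there are at most $4^{k-1}$ shapes of size $k$. For the chain of $k$ vertices hanging by one end, the eigenfunctions are sines, and
\begin{equation}\label{chain}
q_B(n)=\frac2k\sum_{i<k,\ i\text{ odd}}\tan^2\frac{\pi i}{2k}\,\cos^{2n}\frac{\pi i}{2k}\qquad(n\ge2).
\end{equation}
Its slowest mode contributes to $b_n$ the amount
\begin{equation}\label{ak}
a_k(n)\equiv\frac2k\,c^{k-1}e^{-kc}\tan^2\frac\pi{2k}\,\cos^{2n}\frac\pi{2k}\ \ge\ e^{-kc}\Lambda(k)^n\qquad(k\ge2).
\end{equation}
In particular, $b_n\ge a_2(n)=ce^{-2c}2^{-n}$. For $n\gg c$, the best chain has length close to
\[
\kappa=(\pi^2n/2c)^{1/3}.
\]
The next lemma says that any trap must resemble it in both size and effective length in order to compete.

\begin{lemma}\label{lloc}
For each $\delta>0$ there are $\eta_0,\kappa_0,\gamma_0>0$, depending only on $\delta$, with the following property. Let an integer $s\ge1$ and a number $1\le L\le s+1$ be random variables defined on some event, with $\Pp(s=k)\le e^{-(1-\eta_0)ck}$ for all $k\ge1$. If $\kappa\ge\kappa_0$ and $c$ is large, then
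\[
\E\big[\Lambda(L)^n;\ \max(|s-\kappa|,|L-\kappa|)>\delta\kappa\big]\le e^{-\gamma_0c\kappa}\,b_n .
\]
\end{lemma}

\begin{proof}
Taking $k=\lceil\kappa\rceil$ in (\ref{ak}) gives $b_n\ge\exp(-\frac32c\kappa-2c)$ for large $\kappa$. Also, $\Lambda(L)^n\le\exp(-c\kappa^3/2L^2)$. On $0<l\le\sigma$, the function $\sigma+1/(2l^2)$ has its unique minimum $3/2$ at $\sigma=l=1$. It is at least $3/2+\gamma'$, for some $\gamma'>0$, when $\max(|\sigma-1|,|l-1|)\ge\delta/2$. Apply this with $\sigma=(s+1)/\kappa$ and $l=L/\kappa$. For $\kappa\ge2/\delta$, the part of the expectation with $s=k$ is at most
\[
e^{-\eta_0ck}\exp\big[-(1-2\eta_0)\,c\kappa\,(3/2+\gamma'-1/\kappa)\big].
\]
Choose $\eta_0$ small and $\kappa_0$ large, and sum over $k$.
\end{proof}

\section{Traps inside an infinite branch}\label{strap}

An infinite branch contains arbitrarily deep traps, so its generating function diverges at every $x>1$. As in \cite{Virag,HMT}, we isolate the regions that slow the walk down. We need a version whose law is explicit, and we build it from the regular subtrees studied in \cite{PD}.

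Call a vertex \emph{good} if it is the top of an infinite subtree in which every vertex has $D$ children, and \emph{bad} otherwise. A vertex is good exactly when it has at least $D$ good children. Given a constant $0<\eta\le1/100$, take $\eps$ so small that $\Pp(\mathrm{Poisson}(c-1)<D)\le e^{-(1-\eta/2)c}$ for large $c$. The probability $p$ of being good is the limit of the sequence $p_0=1$, $p_{i+1}=\Pp(\mathrm{Poisson}(cp_i)\ge D)$. By induction $cp_i\ge c-1$, and therefore $1-p\le e^{-(1-\eta/2)c}$. Whether a vertex is good or bad, it has a Poisson number of bad children with mean $\mu=c(1-p)$, independently of its good children.

The \emph{pocket} $P$ of a good vertex is the forest of bad descendants joined to it through bad vertices. The good children of the vertices of $P$ are its \emph{exits}. We record the number of exits at each vertex as part of $P$, but do not count them in $|P|$. Given the pocket and the number of good children, the trees starting at these children and at the exits are independent copies of $\T$ conditioned on a good top vertex. The pocket, together with its owner, is a Poisson$(\mu)$ tree, so
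\begin{equation}\label{size}
\Pp(|P|=s)\le(4\mu)^s\le e^{-(1-\eta)cs}.
\end{equation}
The last bound also holds for $\Pp(|\T|=s)$. We define the pocket $P_o$ of $o$ in the same way; it is empty if $v_0$ is good. For a nonempty connected $Q$,
\begin{equation}\label{Po}
\Pp(P=Q)=ce^{-\mu}\,\Pp(P_o=Q).
\end{equation}
A nonempty pocket is \emph{composite} unless it is a single tree without exits. Almost surely, $P_o$ is such a tree exactly when $\T$ is finite, and then $P_o=\T$.

Run the recursion (\ref{rec}) inside $P$ with the value $\eps$ assigned to each exit, and call the result $V^P_u(x)$. Put $X=\eps^2c/256$. Let $x_P$ be the largest $x\in[1,X]$ for which these values are finite and
\begin{equation}\label{adm}
\sum_{u\text{ a top vertex of }P}\big(V^P_u(x)-1\big)\le D/2 .
\end{equation}
Finally, let $h_n$ be the contribution to $f_n$ from infinite trees and from excursions that visit a bad vertex.

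\begin{lemma}\label{lglue}
For all $n\ge1$,
\begin{equation}\label{glue}
h_n\le\frac Kn\Big(\E\big[x_\T^{1-n};\,|\T|<\infty\big]+\E\big[x_P^{-n};\,P\text{ composite}\big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
For an excursion counted in $h_n$, consider the nonempty pockets of $o$ and of the good vertices it visits. Its \emph{level} is the smallest $x_P$ among them. Fix $x\in[1,X]$ and $x'=(1+1/n)x$. We bound the contribution of the levels in $[x,x')$.

Call a nonempty pocket \emph{marked} if $x\le x_P<x'$. Let $W_v$ be the generating functions with killing at the good vertices whose pockets have $x_P<x$. Let $\widetilde W_v$ be those with additional killing at the good vertices whose pockets are marked, and put $\Delta_v=W_v-\widetilde W_v$. At every good vertex,
\[
W_v(x)\le\theta\equiv4x/D\le\eps .
\]
This follows by induction over generations of good vertices: by (\ref{adm}), the denominator in (\ref{rec}) is at least $(1-\eps)D-D/2\ge D/4$.

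If $u$ lies in a pocket with $x_P\ge x$ and its parent has $\beta$ bad children, then
\[
W_u(x)\le V^P_u(x)\le D+\beta\le2^\beta D .
\]
For top vertices this comes from (\ref{adm}), and for the others from the positivity of the parent's denominator.

Away from the killing vertices, (\ref{rec}) gives $\Delta_v=x^{-1}W_v\widetilde W_v\sum_u\Delta_u$. In the norm (\ref{norm}), therefore,
\[
\|\Delta_v\|\le4x^{-1}W_v(x)^2\sum_u\|\Delta_u\| .
\]
Along a path through a pocket of size $s$, these factors multiply to at most $(4D)^{2s}$. There are at most $Ds$ exits, and $Ds(4D)^{2s}\le c^{3s}$. By (\ref{size}), $\E[c^{3|P|};P\ne\emptyset]\le1$, and by (\ref{Po}) the same holds for $P_o$. A good vertex has on average at most $c$ good children. Hence the mean $\bar\Delta$ of $\|\Delta_v\|$ at a good vertex, which is at most $2\theta$, satisfies
\[
\bar\Delta\le2\theta\,\Pp(P\text{ marked})+\frac{4\theta^2}{x}\,2c\,\bar\Delta .
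\]
The choice of $X$ ensures $8c\theta^2/x\le1/2$, so $\bar\Delta\le4\theta\,\Pp(P\text{ marked})$.

If $P_o$ is empty or $x_{P_o}\ge x'$, the excursions we want are counted by $\Delta_{v_0}$. This case contributes at most $2\bar\Delta$ to the expected norm. If $P_o$ is marked, they are counted by $W_{v_0}$, whose norm is at most $D+2\le c$. In that case $P_o$ must be composite, since $\T$ is infinite. By (\ref{Po}), the total contribution to $h_n$ is at most
\[
\frac{Kx^{-n}}n\Big(\frac xc\,\Pp(P\text{ marked})+\Pp(P\text{ marked and composite})\Big).
\]
For a marked pocket, $x\le x_P$ and $x^{-n}\le e\,x_P^{-n}$. Now sum over $x=(1+1/n)^i\le X$, $i\ge0$. In the first term, use $x_P\le c$ for composite pockets and $\Pp(P=B)\le c\,\Pp(\T=B)$ for the others.
\end{proof}

\section{Asymptotic estimates}\label{sest}

Every vertex of a pocket costs a factor of nearly $e^{-c}$. In a chain, each vertex buys one unit of effective length. We now show that the vertices outside the largest finite subtree buy definitely less.

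Write $x_P=1/\Lambda(L_P)$. A \emph{bush} is a vertex of $P$ together with all its descendants, provided there is no exit among them. Let $s=|P|\ge1$, let $B$ be a largest bush (empty if there is none), and put $j=s-|B|$. Thus $P$ is composite exactly when $j\ge1$.

\begin{lemma}\label{lpocket}
For large $c$, every nonempty pocket satisfies the following.
\begin{itemize}
\item[(a)] $L_P\le s+1$.
\item[(b)] If $j\ge1$ and $s\ge3$, then $L_P\le s-j/5$.
\item[(c)] Let $\delta>0$ be below a small absolute constant. If $s\ge1/\delta$ and $L_P\ge(1-2\delta)s$, then $j\le10\delta s$ and $L_P\le\ell_B+\tau$. Here $\tau=0.7j$ for $j\ge1$, and $\tau=4/D$ for $j=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $L\ge2$ \emph{admissible} if (\ref{adm}) holds, with finite values, at $x=1/\Lambda(L)$. Then $L_P\le L$. An exit has $y=-(1-\eps)/t<0$, so the upper bound in (\ref{FK}) remains true in the presence of exits. At $L=s+1$, it bounds the sum in (\ref{adm}) by $t\tan s\vt=1$. This proves (a).

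From now on $s\ge3$ and $L\ge4s/5$. By (\ref{FK}) and convexity, the components with at most $s/2$ vertices contribute to (\ref{adm}) a total of at most $2t\tan(s\vt/2)\le3$. It remains to control the component $Q$ with more than $s/2$ vertices, if there is one.

\emph{A criterion for admissibility.} Put $\alpha=1.02$. A subtree with $k$ vertices and at least one exit satisfies
\begin{equation}\label{leak}
y\le-\cot\big((k+\alpha)\vt\big)\le0\qquad\text{if }k+\alpha\le L.
\end{equation}
For $k=0$, which means a bare exit, this follows from $\tan\alpha\vt\ge\alpha t$. The inductive step uses (\ref{phase}), (\ref{FK}) and the inequality $\tan b-\cot a\le-\cot(a+b)$, valid for $a>0$, $b\ge0$, $a+b\le\pi/2$. The condition in (\ref{leak}) holds for all integers $k\le s/2$.

Suppose $Q$ has an exit. Its \emph{skeleton} consists of the vertices with an exit below them. Replace the parent of the top vertex of $Q$ by one more exit. Let $H$ be the symmetric matrix indexed by $Q$ whose off-diagonal entries are $-\sqrt x$ on edges and zero elsewhere, and whose diagonal entries are $d_u-\eps\cdot(\text{number of exits at }u)$. Gaussian elimination towards any vertex $w$ reproduces the recursion (\ref{rec}) for $Q$ rooted at $w$. The pivots are the denominators, except for the last one, which is $-t\sum y$, summed over all branches and exits at $w$.

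Take $w$ in the skeleton. The upward branch at $w$ has an exit, and so does at least one downward branch. Suppose these two branches have sizes $k_1,k_2\le s/2$, and put $\bar k=\alpha+(k_1+k_2)/2$. By (\ref{leak}) and convexity, they contribute at most $-2\cot\bar k\vt$ to $\sum y$. So $H$ is positive definite if
\begin{equation}\label{crit}
\sum_{\text{other branches at }w}y<2\cot\bar k\vt=2\tan\big((L-\bar k)\vt\big).
\end{equation}
In that case, elimination towards the top vertex also gives positive pivots. Hence the values $V^P_u$ in $Q$ are finite, and the top one is less than $x/\eps\le2/\eps$. Thus (\ref{crit}) makes $L$ admissible for large $c$.

\emph{Proof of (b).} Take $L=s-j/5$. If $Q$ has no exit, then $Q=B$ and $V_B-1\le t\cot(4j\vt/5)\le2$, which suffices. Otherwise, let $w$ be the lowest skeleton vertex whose subtree contains more than half of $Q$. All branches at $w$ that have exits then have size at most $s/2$. By (\ref{leak}), we only need to keep the bushes in (\ref{crit}). Their total size is $M\le s-1-k_1-k_2$.

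If $j=1$, the skeleton is a single vertex and $\bar k=\alpha$. Then (\ref{crit}) holds because $\tan M\vt\le\cot(4\vt/5)<2\cot\alpha\vt$, where we used $\alpha\vt\le\pi/4$.

If $j\ge2$, let $M_1\le\min(M,s-j)$ be the size of the largest bush at $w$. The bushes can be split into two groups, each of size at most $\max(M_1,2M/3)$. (Take the largest bush alone if $M_1\ge M/3$, and otherwise add bushes until the size first reaches $M/3$.) Now
\[
\bar k+M_1\le\alpha+\frac{s-1+M_1}2\le s-\frac j2+0.52<L,\qquad
\bar k+\frac{2M}3\le\alpha+\frac{2(s-1)}3<\frac{4s}5\le L.
\]
Applying (\ref{FK}) to each group gives (\ref{crit}).

\emph{Proof of (c).} The bound on $j$ follows from (b). Suppose $L_P>\ell_B+\tau$, and choose $L>\ell_B+\tau$ just below $L_P$. Both $L/s$ and $|B|/s$ are $1+O(\delta)$, and $\tau/s=O(\delta)$, with absolute implied constants. By (\ref{pole}),
\[
y_B\le\frac{t|B|L^2}{\tau(2L-\tau)}=\frac{\pi^2/8+O(\delta)}{\vt\tau}\le\frac{1.25}{\vt\tau}.
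\]
If $Q=B$, then $V_B-1\le1.3/\tau$ and $L$ is admissible. Otherwise, the parent $w$ of $B$ lies in the skeleton, by the maximality of $B$. At $w$ we have $k_1+k_2\le j-1$, so $\bar k\le\alpha j$. Then (\ref{crit}) follows from
\[
\frac{1.25}{0.7\,j\vt}+\tan j\vt<2\cot(1.02\,j\vt),
\]
which holds since $j\vt=O(\delta)$ and $1.25/0.7<2/1.02$. In either case $L$ is admissible, contradicting $L<L_P$.
\end{proof}

\begin{lemma}\label{lh}
For a suitable absolute constant $\eps$, all large $c$ and all $n\ge1$,
\[
h_n\le K\frac{\log c}c\,b_n+Ke^{-c/2}X^{-n}.
\]
\end{lemma}

\begin{proof}
We fix the constants in the following order. Take a small absolute $\delta$. Take $\eta_0$ and $\kappa_0\ge2/\delta$ from Lemma~\ref{lloc}, and put $A=2\kappa_0^3/\pi^2$ and $s_0=2A+6$. Choose $\gamma_1>0$ with $e^{-\gamma_1}\ge4/5$ and $\Lambda(s-1/5)\le e^{-\gamma_1}\Lambda(s)$ for $3\le s\le s_0$. Finally, put $\eta=\min(\eta_0,\gamma_1/s_0,1/100)$, and choose $\eps$ as in section~\ref{strap}.

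A pocket consisting of one vertex, or of two nonadjacent vertices, has $x_P=X$. By (\ref{size}), these contribute at most $Ke^{-c/2}X^{-n}$ to (\ref{glue}). Let $S$ be what remains of the two expectations there. For $|\T|\ge2$ we have $\ell_\T\ge2$, so $x_\T\le2$ and $x_\T^{1-n}\le2x_\T^{-n}$. We consider four ranges of $n$.

\emph{(i) $n\le c/\log c$.} Here $X^n\le e^c$, so $S\le Ke^{-1.98c}\le Ke^{-c/2}X^{-n}$.

\emph{(ii) $c/\log c\le n\le c$.} Here $b_n\ge a_2(n)\ge e^{-2.7c}$, so the sizes $s\ge3$ are negligible by (\ref{size}). What is left is a single edge, with $e_1$ exits at its upper end and $e_2$ at its lower end. Solving (\ref{rec}) gives
\[
\frac1{x_P}\le\max\Big\{\frac1X,\ \frac1{(2+(1-\eps)e_1)(1+(1-\eps)e_2)}+\frac1D\Big\}.
\]
The case $e_1=e_2=0$ belongs to the first expectation and contributes at most
\[
2ce^{-2c}(1/2+1/D)^n\le Ka_2(n).
\]
The cases $1\le e_1+e_2\le\sqrt c$ have total probability at most $e^{-2c+O(\sqrt c\log c)}$ and have $1/x_P\le2/5$. The remaining cases have total probability at most $e^{-1.98c}$ and have $1/x_P\le2/\sqrt c$. Both groups contribute $o(a_2(n))$, because $(4/5)^n\le e^{-0.2c/\log c}$ and $(4/\sqrt c)^n\le e^{-0.4c}$. Hence $S\le Kb_n$.

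\emph{(iii) $c\le n\le Ac$.} Now $b_n\ge e^{-(2+A)c}$, so the sizes $s>s_0$ are negligible. A composite pocket of size $s\le s_0$ counted in $S$ has $1/x_P\le e^{-\gamma_1}\Lambda(s)$. This follows from Lemma~\ref{lpocket}(b) if $s\ge3$, and from the bound in (ii) if $s=2$. By (\ref{size}) and (\ref{ak}), such pockets contribute at most $s_0e^{\eta cs_0-\gamma_1n}b_n\le Kb_n$.

For a finite tree $B$ with $2\le|B|\le s_0$, (\ref{pole}) gives $L_B\le\ell_B+K/c$. Then (\ref{qB}) gives $x_B^{-n}\le K\Lambda(\ell_B)^n\le Kq_B(n)$. Again $S\le Kb_n$.

\emph{(iv) $n\ge Ac$.} Here $\kappa\ge\kappa_0$. By Lemma~\ref{lloc} and Lemma~\ref{lpocket}(a), at a cost of $Kb_n$ we may assume that $s$ and $L_P$ are within $\delta\kappa$ of $\kappa$. Lemma~\ref{lpocket}(c) then applies, and $\ell_B=(1+O(\delta))\kappa$. For $L=(1+O(\delta))\kappa$,
\begin{equation}\label{slope}
n\frac{d}{dL}\log\Lambda(L)=\frac{\pi n}{L^2}\tan\frac\pi{2L}=(1+O(\delta))\,c ,
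\end{equation}
again with absolute implied constants. For small $\delta$, using (\ref{qB}), we obtain
\begin{equation}\label{compare}
x_P^{-n}\le Ke^{0.8cj}\Lambda(\ell_B)^n\le K\kappa^3e^{0.8cj}\,q_B(n).
\end{equation}
The finite trees have $j=0$ and contribute at most $K\kappa^3b_n$.

For $j\ge1$, note that copies of a given bush $B$ are attached to each vertex as a Poisson process of intensity $c\,\Pp(\T=B)$. Deleting one copy leaves a pocket of size $j$, with $j+1$ possible points of attachment. So the probability that $P$ consists of the bush $B$ and $j$ other vertices is at most
\[
(j+1)\,c\,\Pp(\T=B)\,\Pp(|P|=j).
\]
By (\ref{size}) and (\ref{compare}), the composite pockets contribute at most $K\kappa^3b_n\sum_{j\ge1}(j+1)ce^{-0.19cj}$. Altogether, $S\le K\kappa^3b_n\le Knb_n/c$.

In each range, division by $n$ gives the claimed bound.
\end{proof}

\section{Return probability estimates}\label{sres}

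We can now assemble the two contributions.

\begin{theorem}\label{tmain}
Formula (\ref{main}) holds for all sufficiently large $c$ and all $n\ge1$, with absolute implied constants.
\end{theorem}

\begin{proof}
An excursion that visits only good vertices is counted in $f^0_n$. Together with (\ref{crude}), this gives
\[
f_n^0-\Pp(|\T|<\infty)\,(4/D)^n\le f_n-b_n\le f^0_n+h_n .
\]
Since $4/D\le1/X$ and $\Pp(|\T|<\infty)\le e^{-c/2}$, Lemma~\ref{lh} yields
\[
|f_n-f_n^0-b_n|\le K\frac{\log c}c\,b_n+Ke^{-c/2}X^{-n}.
\]
For $n\le n_0$, we have $X^{-n}\le K^nr_n=e^{o(c)}r_n$, and Lemma~\ref{lpert} finishes the proof. For $n>n_0$, both $r_n$ and $f^0_n$ are at most $X^{-n}$. They are absorbed into the error of the $b_n$ term, because $X^{-n}/a_2(n)\le e^{2c}(2/X)^n\le e^{-c/2}$.
\end{proof}

Next, we make the subcritical term explicit.

\begin{theorem}\label{tchain}
Let $c\to\infty$ and $n=n(c)\ge2$. Then
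\begin{equation}\label{chains}
\frac{c_*}cf_n(c_*)\sim\sum_{k\ge2}\frac2k\,c^{k-1}e^{-kc}\tan^2\frac\pi{2k}\,\cos^{2n}\frac\pi{2k}
\end{equation}
if and only if $n=o(c^{5/2})$. Whenever $n/c\to\infty$, we have $\log f_n(c)\sim-\frac32(\pi^2c^2n/2)^{1/3}$.
\end{theorem}

\begin{proof}
The right side of (\ref{chains}) is $\sum_ka_k(n)$, which is at most $b_n$. For $2\le n\le c$, the one-vertex tree contributes nothing, and
\begin{equation}\label{two}
b_n=a_2(n)+O(c^2e^{-3c})=(1+o(1))\,a_2(n)
\end{equation}
uniformly. So assume $n\ge c$.

Let $B$ have $k$ vertices and not be a chain. Let $w$ be its highest vertex with two or more children, and let $j\ge2$ be the number of vertices strictly below $w$. Split the subtrees below $w$ into two nonempty groups, and let $Y_1,Y_2$ be the sums of their values $y$ at $L=\ell_B$. The top phase is $\pi/2=(k-j)\vt+\arctan(Y_1+Y_2)$. By (\ref{FK}),
\begin{equation}\label{deficit}
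(k-\ell_B)\vt=j\vt-\arctan(Y_1+Y_2)\ge G(Y_1,Y_2)\ge G(\vt,j\vt/2)>0,
\end{equation}
where
\[
G(a,b)\equiv\arctan a+\arctan b-\arctan(a+b)=\int_0^a\!\!\int_0^b\frac{2(u+u')\,du\,du'}{(1+(u+u')^2)^2}.
\]
By passing to subsequences, we may assume that $n/c$ is bounded or tends to infinity.

If $n/c$ is bounded, only finitely many shapes matter, as in range (iii) above. Each shape other than a chain has $\ell_B<k$ and $q_B(n)\le\Lambda(\ell_B)^{n-1}$, so it contributes $o(a_k(n))$. The same is true of the higher modes in (\ref{chain}).

If $n/c\to\infty$, then $q_B(n)\le2\Lambda(\ell_B)^n$ and Lemma~\ref{lloc} let us restrict to $k,\ell_B\in[\kappa/2,3\kappa/2]$, at a cost of $o(b_n)$. The higher modes of a chain sum to at most $\Lambda(k/3)^{n-1}\le e^{-\gamma c\kappa}\Lambda(k)^n$ and are negligible. Whenever $k$ and $\ell_B$ are of order $\kappa$, the maximum in (\ref{qB}) is attained at $\Lambda(\ell_B)$, so $q_B(n)$ is of order $\kappa^{-3}\Lambda(\ell_B)^n$. The derivative in (\ref{slope}) is then of order $c$, and hence
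\begin{equation}\label{ratio}
\frac{\gamma\, e^{-Kc(k-\ell_B)}}{|\mathrm{Aut}\,B|}\le\frac{\Pp(\T=B)\,q_B(n)}{a_k(n)}\le Ke^{-\gamma c(k-\ell_B)}.
\end{equation}
For bounded arguments, $G(a,b)$ is of order $ab(a+b)$, so (\ref{deficit}) gives $k-\ell_B\ge\gamma j^2/\kappa^2$. There are at most $4^j$ shapes with given $k$ and $j$. The branched trees of size $k$ thus contribute at most
\[
Ka_k(n)\sum_{j\ge2}4^je^{-\gamma j^2c/\kappa^2}.
\]
This is $o(a_k(n))$ when $c/\kappa^2\to\infty$, that is, when $n=o(c^{5/2})$.

Conversely, consider a chain ending in a fork of two leaves. It has $\ell_B\ge k-1$ and $(k-\ell_B)\vt=G(t,t)$, so $k-\ell_B\le K/\kappa^2$. If $c/\kappa^2$ is bounded along a subsequence, (\ref{ratio}) shows that forks add a fixed fraction of each relevant $a_k(n)$, and (\ref{chains}) fails.

Finally, the bounds in the proof of Lemma~\ref{lloc}, with $\gamma'=0$ and $\eta_0$ arbitrarily small, give $\log b_n\sim-\frac32c\kappa$. In this range $f_n\sim b_n$, by the last step in the proof of Theorem~\ref{tmain}.
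\end{proof}

On the scale $n\propto c$, the sum (\ref{chains}) describes a cascade. The dominant chain length jumps from $k$ to $k+1$ as $n/c$ passes $1/\log[\Lambda(k+1)/\Lambda(k)]$. For $k=2,3,4$, these values are approximately $2.47$, $7.73$ and $17.2$.

It remains to compare with the regular tree. Let $n_*$ be the smallest $n\ge2$ with $ce^{-2c}2^{-n}\ge c^{-5/2}r_n$.

\begin{theorem}\label{tcross}
We have $n_*=2c/\log(c/8)+O(1)$. For all sufficiently large $c$,
\[
f_n<r_n\quad\text{for }1\le n<n_*,\qquad\qquad f_n>r_n\quad\text{for all }n>n_* .
\]
As $c\to\infty$, $f_n/r_n\to1$ uniformly for $n\le n_*+1$, and $f_n/r_n\to\infty$ uniformly for $n\ge n_*+3$. Given a first return after $2n$ steps, the probability that the walker entered a finite branch tends to $0$ in the former range and to $1$ in the latter.
\end{theorem}

\begin{proof}
Put $\omega_n=a_2(n)/r_n$. By (\ref{reg}), $c/8\le\omega_{n+1}/\omega_n\le c$. For $n\le c$ we also have $\log\omega_n=n\log(c/8)-2c+O(\log c)$, which locates $n_*$.

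For $n=1$, we have $f_1=(1-e^{-c})/c<r_1$, and $b_1$ is exponentially small. For $2\le n<n_*$, the first bracket in (\ref{main}) is at most $1-1/(2c^2)$, while $b_n\le2c^{-5/2}r_n$ by (\ref{two}). For $n>n_*$, the bracket is at least $1-4/c^2$, while $b_n\ge a_2(n)\ge c^{-3/2}r_n/8$. This proves the two inequalities.

Finally, $\omega_{n_*+1}\le c^{-1/2}$ and $\omega_{n_*+3}\ge c^{1/2}/512$. The conditional probability in question is $b_n/f_n$, so the remaining claims follow from (\ref{main}) and (\ref{two}).
\end{proof}

The first order formula of \cite{EH}, namely $C_{n-1}/[c(c+1)^{n-1}]$, equals $r_n(1-c^{-2})^{1-n}$. It is therefore asymptotically correct through $n=n_*+1$ and wrong by a diverging factor at $n=n_*+3$. Its failure is caused by the simplest possible trap, a neighbor of the starting vertex whose only other neighbor is a leaf.

Our proofs make no claim about moderate $c$. We note, however, that the simulations in \cite{EH} at $c=8$ and $c=11$ lie below $r_n$ for each of $n=2,\dots,5$, which is the sign found in Theorem~\ref{tcross}.

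\section{Outlook}\label{sout}

At large mean degree, first returns are governed at all times by just two mechanisms: an excursion into an almost regular branch, or an excursion into a finite branch attached directly to the starting vertex. Traps deeper in the giant component change the answer only by a relative amount $O(c^{-1}\log c)$.

Several questions remain open. Our threshold for $c$ is not explicit, and we do not know for which moderate $c$ the crossing is unique. From $n$ of order $c^{5/2}$ onwards, (\ref{main}) still reduces the problem to the subcritical graph, but we have evaluated the subcritical term only at the logarithmic level. Its prefactor involves the branching that appears at the tip of the chain. Finally, we have taken the infinite graph limit first. On a graph with $N$ vertices, the crossing concerns probabilities of size $e^{-2c+O(\log c)}$, which suggests that it becomes visible only when $c$ is below about $\frac12\log N$.

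\begin{thebibliography}{99}

\bibitem{MK} N.~Masuda and N.~Konno, \emph{Return times of random walk on generalized random graphs}, Phys. Rev. E {\bf 69} (2004) 066113, arXiv:cond-mat/0401255.

\bibitem{TBK} I.~Tishby, O.~Biham and E.~Katzav, \emph{Analytical results for the distribution of first return times of random walks on random regular graphs}, arXiv:2106.10449.

\bibitem{EH} O.~Evnin and W.~Horinouchi, \emph{First return times on sparse random graphs}, arXiv:2408.10530.

\bibitem{EM} N.~Enriquez and L.~M\'enard, \emph{Spectra of large diluted but bushy random graphs}, arXiv:1310.8216.

\bibitem{HP} E.-M.~Hainzl and \'E.~de Panafieu, \emph{Tree walks and the spectrum of random graphs}, arXiv:2405.08347.

\bibitem{BR} A.~J.~Bray and G.~J.~Rodgers, \emph{Diffusion in a sparsely connected space: a model for glassy relaxation}, Phys. Rev. B {\bf 38} (1988) 11461.

\bibitem{KKM} O.~Khorunzhiy, W.~Kirsch and P.~M\"uller, \emph{Lifshitz tails for spectra of Erd\H{o}s--R\'enyi random graphs}, Ann. Appl. Probab. {\bf 16} (2006) 295.

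\bibitem{Piau} D.~Piau, \emph{Th\'eor\`eme central limite fonctionnel pour une marche au hasard en environnement al\'eatoire}, Ann. Probab. {\bf 26} (1998) 1016.

\bibitem{Virag} B.~Vir\'ag, \emph{Anchored expansion and random walk}, Geom. Funct. Anal. {\bf 10} (2000) 1588.

\bibitem{HMT} M.~Heydenreich, P.~M\"uller and S.~Terveer, \emph{Return probability on Bienaym\'e--Galton--Watson trees and spectral asymptotics of sparse Erd\H{o}s--R\'enyi random graphs}, arXiv:2603.00344.

\bibitem{vdH} R.~van der Hofstad, \emph{Random graphs and complex networks}, Cambridge University Press, vol.~1 (2017), chapter~3, and vol.~2 (2024), Theorem~2.18.

\bibitem{MS} O.~C.~Martin and P.~\v{S}ulc, \emph{Return probabilities and hitting times of random walks on sparse Erd\H{o}s--R\'enyi graphs}, arXiv:0902.2173.

\bibitem{PD} A.~G.~Pakes and F.~M.~Dekking, \emph{On family trees and subtrees of simple branching processes}, J. Theoret. Probab. {\bf 4} (1991) 353.

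\end{thebibliography}
\end{document}
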